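\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\smallskip\noindent{\it Proof.} }{\hfill$\square$\medskip}

\title{\bf The cost of selecting a MCMC strategy\\ via the entropy criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Two MCMC strategies can be ranked by the Kullback divergence between the law of
their $n$th iterate and their common target. Nonparametric estimates of this
criterion from parallel chains need smoothness and deteriorate with the
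dimension. We determine how many evaluations of the unnormalized target the
ranking requires. For Metropolis-Hastings algorithms, the worst case over all
dimensions is $\exp\{n/e+O(\sqrt{n\log n})\}$. The cost is polynomial in $n$ for
independence samplers, and is $2^n$ up to polynomial factors for adaptive
algorithms. The upper bounds come from an explicit estimate which converges at
the parametric rate under a variance condition alone. The lower bounds apply to
every procedure. We also show that regularity does not remove the exponential.
For targets whose log-density has a Hessian arbitrarily close to that of the
standard gaussian, ranking a gaussian random walk algorithm against an
independence sampler can cost exponentially many evaluations in $n$, and ranking
two Gibbs samplers after one iteration can cost exponentially many in the
dimension.}

\section{Introduction}
\label{sec:int}

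A Markov Chain Monte Carlo (MCMC) method simulates a sequence $X_0,X_1,\ldots$
whose law approaches a target density $f=\f/Z$. The function $\f$ can be
evaluated and the constant $Z$ is unknown. The state space $\Omega$ will be
either $\bR^s$ with the Lebesgue measure or a finite set with the counting
measure. The Metropolis-Hastings (MH) algorithm with initial density $p^0$ and
proposal density $q$ moves from $X_t=x$ as follows:
\begin{enumerate}
\item {\tt draw} $y\sim q(\cdot|x)$;
\item {\tt set} $X_{t+1}=y$ {\tt with probability}
$\displaystyle\alpha(x,y)=1\wedge\frac{\f(y)q(x|y)}{\f(x)q(y|x)}$,
{\tt else} $X_{t+1}=x$.
\end{enumerate}
We put $\alpha=1$ when the denominator vanishes. The Independence Sampler (IS)
has $q(y|x)=q(y)$, and the random walk algorithm (RWMH) has a symmetric
$q(y|x)=q(y-x)$. We call the algorithm {\it adaptive} if the proposal density at
step $t$ may depend on $t$, on $X_0$, and on all earlier proposals and
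accept/reject decisions, as in Haario {\it et al.}~\cite{HST}. Throughout, $p^0$
and the rule giving the proposals are known and do not otherwise involve $\f$.

Let $p_1^n$ and $p_2^n$ be the densities of $X_n$ under two strategies with the
same $p^0$. Chauveau and Vandekerkhove~\cite{CV06} proposed to choose between
them according to the sign of
\begin{equation}
\label{eq:D}
D_n=\CK(p_1^n,f)-\CK(p_2^n,f),\qquad \CK(p,f)=\int p\log\frac pf ,
\end{equation}
in which $Z$ cancels. They estimate the entropy of $p^n$ from $N$ parallel chains
by a kernel method, and prove consistency for MH algorithms under Lipschitz and
tail conditions (see also~\cite{CV13}). Since this estimate deteriorates with the
dimension, they later turned to nearest neighbors~\cite{CVNN}. The difficulty is
shared by all methods which treat $p^n$ as an unknown smooth density. Over a
Lipschitz ball the minimax error is of order $(N\log N)^{-1/(s+1)}+N^{-1/2}$ (Han
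{\it et al.}~\cite{HJWW}), and the rate $N^{-1/2}$ of Berrett
{\it et al.}~\cite{BSY} requires a smoothness which grows with $s$.

Other methods use the structure of the sampler and give bounds. Couplings bound
the distance to the target from above (Biswas {\it et al.}~\cite{BJV}, Corenflos
and Dau~\cite{CD}). Importance sampling on an extended space bounds divergences
and entropies, with a gap which depends on an auxiliary proposal (Grosse
{\it et al.}~\cite{GAR}, Saad {\it et al.}~\cite{SCM}). The closest to our
construction is Thin {\it et al.}~\cite{Thin}, who expand $p^n$ over the $2^n$
sequences of decisions to obtain a variational bound. On the negative side,
Bhatnagar {\it et al.}~\cite{BBM} prove that testing convergence is
computationally hard for a chain described by an arbitrary circuit. To our
knowledge, the cost of the criterion~(\ref{eq:D}) has not been determined for any
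of the standard families of samplers.

We measure this cost by the number of evaluations of $\f$, at freely chosen
points, needed to find the sign of $D_n$ when $|D_n|$ exceeds a small constant.
Our only assumption on the target is a polynomial bound on the variance of
$\log(p^n/f)(X_n)$. A Monte Carlo average would need such a bound even if $p^n$
were known in closed form. The worst case over all state spaces, initial
densities and proposals is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Strategies & Evaluations of $\f$\\
\hline
Independence Samplers & $O(n^4)$\\
MH algorithms & $\exp\{n/e+O(\sqrt{n\log n})\}$, necessary and sufficient\\
Adaptive MH algorithms & $2^{\,n+O(\log n)}$, necessary and sufficient\\
\hline
\end{tabular}
\end{center}
For these algorithms the obstacle is therefore the number of iterations, and the
dimension enters only through the variance just mentioned. The constant $1/e$ has
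a simple origin. A move accepted with probability $a$ carries at most $\log(1/a)$
nats of information about the target, and $a\log(1/a)\le1/e$.

Section~\ref{sec:mix} writes $p^n$ as a reweighted mixture of known densities and
bounds the weights. Section~\ref{sec:est} derives the estimate of the criterion
(Theorem~\ref{th:upper}), and Section~\ref{sec:opt} shows that its exponents are
optimal (Theorem~\ref{th:sharp}). Section~\ref{sec:ex} gives exponential lower
bounds for nearly gaussian targets, first for the Gibbs sampler
(Theorem~\ref{th:gibbs}) and then for the gaussian RWMH (Theorem~\ref{th:rw}). A
scaling limit used in the last example is proved in the Appendix.

\section{Mixture form of MCMC algorithms densities}
\label{sec:mix}

Fix $n\ge1$. A {\it mixture form} of $p^n$ is a family of pairs of random
variables $(Y^i,W_i)_{i\in I}$, with $|I|\le2^n$ and $0\le W_i\le2^n$, such that
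$Y^i$ has a density $\gamma_i$ which does not depend on $\f$, and
\begin{equation}
\label{eq:mix}
p^n(y)=\sum_{i\in I}\gamma_i(y)\,\bE[W_i\mid Y^i=y]\quad\mbox{a.e.}
\end{equation}
Its {\it price} is the largest number of evaluations of $\f$ used to simulate
$W_i$ given $Y^i=y$.

\subsection{The Independence Sampler and adaptive cases}

\begin{lemma}
\label{lem:easy}
There is a mixture form with $W_i\le1$ and price at most $n+1$, in which
$|I|=n+1$ for an IS and $|I|=2^n$ for an adaptive MH algorithm.
\end{lemma}

\begin{proof}
For the IS, let $Y^0=X_0$ and let $W_0$ indicate that all $n$ proposals are
rejected. For $1\le i\le n$, let $Y^i$ be the $i$th proposal and let $W_i$
indicate that it is the last one accepted. Then (\ref{eq:mix}) holds. Since $Y^i$
is independent of the other inputs of the algorithm, conditioning on $Y^i=y$
amounts to running the algorithm with this input set to $y$.

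In the adaptive case we use the expansion over decisions, as in~\cite{Thin}. For
$i\in\{0,1\}^n$, run the algorithm with the $t$th decision forced to be $i_t$,
and let $Y^i$ be the final state. The law of this forced run, and hence its
conditional law given $Y^i$, does not involve $\f$. Let $\alpha_t$ be the
acceptance probability of its $t$th proposal, and
$W_i=\prod_t\alpha_t^{i_t}(1-\alpha_t)^{1-i_t}$. On the event that the decisions
equal $i$, the true run has density $W_i$ with respect to the forced run. Summing
over $i$ gives (\ref{eq:mix}).
\end{proof}

\subsection{The general Metropolis-Hastings case}

For a fixed proposal $q$, the rejected moves leave no trace in $X_n$, and
averaging over them reduces the weights by an exponential factor. The description
of a run by its accepted states and holding times, and the use of additional
proposals at these states, appear in another context in Douc and
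Robert~\cite{DR}.

Let $a(x)=\int\alpha(x,y)q(y|x)\,dy$. The {\it free walk} $Y_0,Y_1,\ldots$ is the
Markov chain with initial density $p^0$ and kernel $q$. Let $\gamma_k$ be the
density of $Y_k$. At each $Y_i$, draw $2n$ further independent proposals, submit
each to the accept/reject test, and let $R_i$ be the number of rejections. With
$(R)_j=R(R-1)\cdots(R-j+1)$, define for $0\le k\le n$
\begin{equation}
\label{eq:W}
W_k=\prod_{i=1}^k\alpha(Y_{i-1},Y_i)
\sum_{j_0+\cdots+j_k=n-k}\ \prod_{i=0}^k\frac{(R_i)_{j_i}}{(2n)_{j_i}} .
\end{equation}

\begin{proposition}
\label{prop:tail}
The family $(Y_k,W_k)_{0\le k\le n}$ is a mixture form of $p^n$ with price at
most $(n+1)(2n+1)$. For every $t>0$,
\begin{equation}
\label{eq:tail}
\sum_{k=0}^n\bE\bigl[W_k\I_{\{W_k>B\}}\bigr]\le2e^{-t},
\qquad\mbox{where}\quad B=2^n\wedge\exp\bigl(n/e+2\sqrt{nt}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
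The sum in (\ref{eq:W}) has $\binom nk$ terms in $[0,1]$, so $W_k\le2^n$. To
simulate $W_k$ given $Y_k=y$, one draws a bridge of the free walk, which does not
involve $\f$, and then the $R_i$. This gives the price.

Describe a run of the MH algorithm by its number $K$ of accepted moves, its
successive states $Y_0,\ldots,Y_K$, and the numbers $J_0,\ldots,J_K$ of
rejections at these states, whose sum is $n-K$. On $\{K=k,J=j\}$, the states have
density
$$
\prod_{i=1}^k\alpha(y_{i-1},y_i)\prod_{i=0}^k(1-a(y_i))^{j_i}
$$
with respect to the law of the free walk. If $R\sim{\rm Bin}(2n,r)$ and
$j\le2n$, then for any function $h$,
$$
\bE\Bigl[\frac{(R)_j}{(2n)_j}h(R)\Bigr]
=r^j\,\bE\,h\bigl(j+{\rm Bin}(2n-j,r)\bigr).
$$
Applying this to each term of (\ref{eq:W}), we get for every $F\ge0$
\begin{equation}
\label{eq:star}
\sum_{k=0}^n\bE\bigl[W_kF(k,Y_{0:k},R_{0:k})\bigr]
=\bE^*F(K,Y_{0:K},R_{0:K}).
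\end{equation}
Under $\bP^*$, $(K,Y,J)$ is a run of the MH algorithm and, given this run, the
variables $2n-R_i$ are independent with laws ${\rm Bin}(2n-J_i,a(Y_i))$. Taking
for $F$ a function of the last state gives (\ref{eq:mix}). Moreover, the left
side of (\ref{eq:tail}) equals $\bP^*(W_K>B)$.

In (\ref{eq:W}), bound the $\alpha$'s and the factor with $i=k$ by one, and sum
freely over $j_0,\ldots,j_{k-1}$. The identity
$\sum_{j=0}^R(R)_j/(2n)_j=(2n+1)/(2n+1-R)$ gives
$$
W_K\le\prod_{i<K}\frac{2n+1}{2n+1-R_i}.
$$
Since $\bE[1/(1+{\rm Bin}(N,a))]\le1/((N+1)a)$ and $\sum J_i\le n$,
$$
\bE^*[W_K\mid K,Y,J]\le\prod_{i<K}\frac{2n+1}{(2n+1-J_i)\,a(Y_i)}\le2e^S,
\qquad S=\sum_{i<K}\log\frac1{a(Y_i)} .
$$

The variable $S$ is a sum over the $n$ iterations. Given the past, an iteration
started at a state with $a=a(x)$ contributes $\log(1/a)$ with probability $a$,
and zero otherwise. For $0<\theta\le1/2$ and $a=e^{-u}$,
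$$
a^{1-\theta}-a\le\theta ue^{-(1-\theta)u}\le\frac{\theta}{e(1-\theta)}
\le\frac\theta e+\theta^2 .
$$
Successive conditioning gives $\bE^*e^{\theta S}\le\exp(n\theta/e+n\theta^2)$.
By Jensen's inequality,
$$
\bE^*W_K^\theta\le2\exp(n\theta/e+n\theta^2).
$$
If $B<2^n$ then $t\le n/4$, and Markov's inequality with $\theta=\sqrt{t/n}$
gives (\ref{eq:tail}). If $B=2^n$, the left side of (\ref{eq:tail}) is zero.
\end{proof}

\section{Kullback divergence estimation}
\label{sec:est}

Given a mixture form, set $\bar\gamma=|I|^{-1}\sum_i\gamma_i$. Then
\begin{equation}
\label{eq:split}
\CK(p^n,f)-\log Z=\bE\log\frac{\bar\gamma}{\f}(X_n)+\CK(p^n,\bar\gamma).
\end{equation}
The first term is an ordinary Monte Carlo integral over parallel chains. For the
second, (\ref{eq:mix}) expresses $p^n/\bar\gamma$ as a multiple of a probability
of success. Its logarithm can be estimated by inverse binomial sampling
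(DeGroot~\cite{DeG}, van Opheusden {\it et al.}~\cite{OAM}), which we recall.

\begin{lemma}
\label{lem:ibs}
Let $T$ be the index of the first success in independent trials with success
probability $\varpi>0$. Then $\sum_{j<T}1/j$ has mean $-\log\varpi$ and variance
at most $\pi^2/6$.
\end{lemma}

\begin{proof}
With $x=1-\varpi$ we have $\bP(T>j)=x^j$, so the mean is $\sum_jx^j/j$. The
second moment is $\sum_jx^j/j^2+2\sum_{i<j}x^j/(ij)$, and the last term is the
power series of $\log^2(1-x)$.
\end{proof}

Let $1\le B\le2^n$ and $0\le\eta\le1$ satisfy
$\sum_i\bE[W_i\I_{\{W_i>B\}}]\le\eta$, and put
$\widetilde W_i=(W_i\vee(\eta/|I|))\wedge B$. For each simulated chain, with
$y=X_n$, repeat the following trial:
\begin{enumerate}
\item {\tt draw} $i\in I$ {\tt with probability proportional to} $\gamma_i(y)$;
\item {\tt draw} $W_i$ {\tt given} $Y^i=y$;
\item {\tt declare a success with probability} $\widetilde W_i/B$.
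\end{enumerate}
If the first success occurs at trial $T$, return
\begin{equation}
\label{eq:hatK}
\widehat\CK=\log(|I|B)-\sum_{j<T}\frac1j .
\end{equation}

\begin{theorem}
\label{th:upper}
Assume that $\log(p^n/f)(X_n)$ has a finite variance, at most $\CV$, and let
$0<\eps<1$. Then $\CK(p^n,f)-\log Z$ can be estimated with root mean square error
at most $\eps$, using on average at most $C\eps^{-2}(n\CV+A)$ evaluations of
$\f$. Here $C$ is an absolute constant and
\begin{enumerate}
\item[(i)] $A=n^4$ for an Independence Sampler;
\item[(ii)] $A=n^32^n$ for an adaptive MH algorithm;
\item[(iii)] $A=n^5\exp\bigl(n/e+2\sqrt{n\log(8n/\eps)}\bigr)$ for a MH
algorithm.
\end{enumerate}
In cases (i) and (ii) the estimate is unbiased.
\end{theorem}

\begin{proof}
In cases (i) and (ii), use Lemma~\ref{lem:easy} with $B=1$ and $\eta=0$. In case
(iii), use Proposition~\ref{prop:tail} with $t=\log(8n/\eps)$, so that
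$\eta=\eps/(4n)$. Define $\tilde p$ by (\ref{eq:mix}) with $\widetilde W_i$ in
place of $W_i$. A trial at $y$ succeeds with probability
$\tilde p(y)/(|I|B\bar\gamma(y))$. By Lemma~\ref{lem:ibs}, given $X_n$, the
variable $\widehat\CK$ has mean $\log(\tilde p/\bar\gamma)(X_n)$ and variance at
most $\pi^2/6$.

{\it Variance.} We have $\tilde p\ge2^{-n}p^n$, and both $p^n$ and $\tilde p$ are
at most $4^n\bar\gamma$. Also
$\bP\bigl((p^n/\bar\gamma)(X_n)<e^{-x}\bigr)\le e^{-x}$. Hence
$\log(p^n/\bar\gamma)(X_n)$ and $\log(\tilde p/\bar\gamma)(X_n)$ have second
moments $O(n^2)$. It follows that $\widehat\CK$ has variance $O(n^2)$ and
$\log(\bar\gamma/\f)(X_n)$ has variance $O(\CV+n^2)$.

{\it Bias.} Let $U=(1-\tilde p/p^n)_+(X_n)$. Then $\bE U\le\eta$ and
$U\le1-2^{-n}$, so that $-\log(1-U)\le2nU$ by convexity. In the other direction,
use Jensen's inequality and $\int\tilde p\le1+\eta$. We obtain
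$$
-\eta\le\CK(p^n,\bar\gamma)-\bE\widehat\CK=\bE\log\frac{p^n}{\tilde p}(X_n)
\le2n\eta\le\eps/2 .
$$

{\it Cost.} We have $\bE T=|I|B\int p^n\bar\gamma/\tilde p$. The set
$\{\tilde p\ge p^n/2\}$ contributes at most $2$ to this integral. Its complement
has $p^n$-probability at most $2\eta$, and $\tilde p\ge\eta\bar\gamma$, so it
also contributes at most $2$. Thus $\bE T\le4|I|B$.

We estimate the first term of (\ref{eq:split}) from $O((\CV+n^2)/\eps^2)$ chains,
and the second by averaging $\widehat\CK$ over $O(n^2/\eps^2)$ chains. Each chain
costs $n+1$ evaluations and each trial costs at most the price of the mixture
form, which gives the stated bounds.
\end{proof}

Case (ii) includes every MH algorithm. For fixed $n$, it gives i.i.d.\ unbiased
variables $\widehat\CK+\log(\bar\gamma/\f)(X_n)$ with finite variance and finite
mean cost. The central limit theorem then provides confidence intervals for $D_n$
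of width $O(N^{-1/2})$ from $N$ chains, in any dimension.

The remaining computations are elementary for the IS, and also for the gaussian
RWMH with a gaussian start. Indeed, if $p^0=\CN(x_0,\Sigma_0)$ and
$q(\cdot|x)=\CN(x,\Sigma)$, then $\gamma_k=\CN(x_0,\Sigma_0+k\Sigma)$, the
bridges are gaussian, and the sum in (\ref{eq:W}) is a coefficient of a product
of $k+1$ polynomials. Each trial then takes a time polynomial in $n$ and $s$.

\section{Optimality of the exponents}
\label{sec:opt}

A {\it selection procedure} knows $\Omega$, $p^0$ and the two strategies. It
evaluates $\f$ at points chosen sequentially, with any randomization and any
amount of computation, and outputs a sign. Let $\CC_{\rm MH}(n,\eps)$ be the
smallest $Q$ with the following property. For every $\Omega$, every $p^0$ and
every pair of MH strategies, some procedure making at most $Q$ evaluations finds
the sign of $D_n$ with probability at least $2/3$, for every $\f$ such that
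\begin{equation}
\label{eq:class}
|D_n|\ge\eps\qquad\mbox{and}\qquad
{\rm Var}_{p_i^n}\bigl(\log(p_i^n/f)\bigr)\le n^3,\quad i=1,2.
\end{equation}
Define $\CC_{\rm ad}(n,\eps)$ in the same way for adaptive strategies. Any larger
power of $n$ in (\ref{eq:class}) would lead to the same result.

Let $H$ denote the Shannon entropy. We use the following bound, due to Valiant
and Valiant~\cite{VV} and given in this form by Wu and
Yang~\cite[Theorem~1]{WY}.

\medskip\noindent
{\bf (E)} {\it There is $c_0>0$ such that, for all large $M$, every estimate of
$H(\mu)$ based on at most $c_0M/\log M$ independent draws from $\mu$ has mean
square error at least $c_0$ for some law $\mu$ on $\{1,\ldots,M\}$.}
\medskip

By Jensen's inequality, (E) covers randomized estimates. We also use a standard
consequence of Fano's inequality: two laws on a set of $N$ points, at total
variation distance $u$, satisfy
\begin{equation}
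\label{eq:cont}
|H(\mu)-H(\mu')|\le u\log N-u\log u-(1-u)\log(1-u).
\end{equation}

The next lemma shows that $n$ iterations of a RWMH can read one of about
$e^{n/e}$ letters from the target, and then forget where they read it. For a map
$d:\{1,\ldots,L\}\to\{1,\ldots,M\}$, let $\mu_d$ be the image of the uniform law.

\begin{lemma}
\label{lem:code}
For $n$ large there are an integer $M$ with
$n/e-O(\sqrt{n\log n})\le\log M\le n$, a finite abelian group $G$, an initial law
and a symmetric random walk proposal on $G$, and sets $A_d\subset G$ indexed by
the maps $d$ above with $L=n^4M$, such that:
\begin{enumerate}
\item[(i)] $A_d$ carries the initial law, $\log|A_d|=O(n\log n)$, and deciding
whether a given point lies in $A_d$ requires at most one value of $d$;
\item[(ii)] for $\f=\I_{A_d}$ we have $H(X_n)=H(\mu_d)+h_n+o(1)$ uniformly in
$d$, where $h_n$ does not depend on $d$.
\end{enumerate}
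If the proposal may depend on time, the same holds with $M=2^{n-1}$.
\end{lemma}

\begin{proof}
Put $t=\sqrt{n\log n}$, $k=\lfloor n/e-3t\rfloor$, $M=\lfloor e^k/n^2\rfloor$ and
$s=n^4$. We first choose subsets $S_1,\ldots,S_M$ of $\{1,\ldots,s\}$, of size
$s'=\lceil s/e\rceil$, such that for each $j$
\begin{equation}
\label{eq:pack}
\bP\bigl(\mbox{a uniform $(k-1)$-subset of $S_j$ lies in another $S_{j'}$}\bigr)
\le8e/n^2 .
\end{equation}
This is the usual random coding argument. Draw $2M$ independent uniform sets of
size $s'$. Each contains a given $(k-1)$-set with probability at most
$(s'/s)^{k-1}\le2e^{1-k}$. For some outcome, the average over $j$ of the
probabilities in (\ref{eq:pack}) is therefore at most $4e/n^2$, and we keep the
best $M$ sets.

A point of $G=\mathbb Z_{n^3L}\times\mathbb Z_2^s$ is written $(c,z)$, with a
label $c\in\{1,\ldots,n^3L\}$ and a subset $z$ of $\{1,\ldots,s\}$. The chain
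starts at $(c_0',\emptyset)$ with $c_0'$ uniform on $\{1,\ldots,L\}$. With
probability $t/n$ the proposal redraws the label uniformly. Otherwise it flips
the membership in $z$ of a uniform element. Set
$$
A_d=\{c\le L,\ |z|<k,\ z\subset S_{d(c)}\}\ \cup\
\{|z|=k,\ z\subset S_j\mbox{ for some }j\}.
$$
Property (i) is clear.

Let $j=d(c_0')$, and consider an ideal process driven by the same proposals.
While $|z|<k$ it accepts only the additions of elements of $S_j$. Once $|z|=k$ it
accepts only the new labels. It agrees with the MH chain up to time $n$ unless a
label at most $L$ is proposed, or the removal of an element is proposed, or its
first $k-1$ elements lie in another $S_{j'}$. Each of these events has
probability $O(n^{-2})$.

While $|z|<k$, each step of the ideal process adds an element with probability at
least $(1-t/n)(1/e-k/s)$. A binomial variable with this parameter and
$n-\lceil2t\rceil$ trials has mean at least $n/e-2t$. By Hoeffding's inequality,
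$|z|=k$ at time $n-\lceil2t\rceil$ except with probability
$e^{-2t^2/n}=n^{-2}$. The remaining steps include a label proposal except with
probability at most $n^{-2}$. The elements of $S_j$ are added in a uniform order,
independent of the times of the moves.

The law of $X_n$ is thus within $O(n^{-2})$, in total variation, of the following
one: the label is uniform and independent of $(j,z)$, $j\sim\mu_d$, and $z$ is a
uniform $k$-subset of $S_j$. Under this law,
$$
H(z)=H(\mu_d)+\log\binom{s'}k-H(j\mid z),
$$
and $H(j\mid z)=o(1)$ by (\ref{eq:pack}) and Fano's inequality. Together with
(\ref{eq:cont}), this proves (ii).

For the last assertion, take $s=n-1$ and identify the $M=2^{n-1}$ letters with
the subsets of $\{1,\ldots,s\}$. Let
$A_d=\{c>L\}\cup\{c\le L,\ z\subset d(c)\}$. Step $i<n$ proposes to flip the
element $i$, and step $n$ redraws the label. Except with probability $n^{-3}$,
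$X_n$ consists of $d(c_0')$ and an independent uniform label, so
(\ref{eq:cont}) again gives (ii).
\end{proof}

\begin{theorem}
\label{th:sharp}
There is $\eps_0>0$ such that, for every fixed $\eps\in(0,\eps_0]$, as
$n\to\infty$,
$$
\log\CC_{\rm MH}(n,\eps)=\frac ne+O\bigl(\sqrt{n\log n}\bigr),\qquad
\log\CC_{\rm ad}(n,\eps)=n\log2+O(\log n).
$$
The first lower bound is attained by uniformly ergodic RWMH algorithms.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:upper} to each strategy with accuracy $\eps/5$. By Markov's
inequality, the estimate of $D_n$ has the wrong sign with probability at most
$4/25<1/6$. Stopping when the cost exceeds six times the bound on its mean adds
at most $1/6$ to this probability. This gives the upper bounds.

For the lower bounds, take $\Omega=G\times G$ with the product initial law, and
$\f=\I_{A_{d_1}\times A_{d_2}}$. With probability $1-n^{-3}$, strategy $i$ uses
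the proposal of Lemma~\ref{lem:code} in the $i$th factor. Otherwise it proposes a
uniform point of $\Omega$, which makes the chain uniformly ergodic and changes
the law of $X_n$ by at most $n^{-2}$. Since
$\CK(p_i^n,f)=\log|A_{d_1}\times A_{d_2}|-H(p_i^n)$, Lemma~\ref{lem:code} and
(\ref{eq:cont}) give
\begin{equation}
\label{eq:Dn}
D_n=H(\mu_{d_2})-H(\mu_{d_1})+o(1)
\end{equation}
uniformly. The variable $-\log p_i^n(X_n)$ is nonnegative and exceeds
$\log|A_{d_1}\times A_{d_2}|+x$ with probability at most $e^{-x}$. So the
variances in (\ref{eq:class}) are $O(n^2\log^2n)$.

Suppose that a procedure with $Q$ evaluations succeeds for all $\f$ satisfying
(\ref{eq:class}). We use it to estimate the entropy of an unknown law $\mu$. Let
the values of $d_1$ be independent draws from $\mu$, each observed only when an
evaluation requires it. The mean square total variation distance between
$\mu_{d_1}$ and $\mu$ is at most $M/L=n^{-4}$. Hence
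$H(\mu_{d_1})-H(\mu)\to0$ in $L^2$, uniformly in $\mu$.

Changing one value of $d_2$ changes $H(\mu_{d_2})$ by $o(1)$. We can therefore
fix $O(n)$ maps $d_2$ whose entropies form a grid of $[0,\log M]$ with mesh at
most $\eps$. For each of them, run the procedure $O(\log n)$ times and take the
majority. Given $d_1$, with probability at least $1-n^{-3}$ all the majorities
for which $|D_n|\ge\eps$ are correct. Output the largest grid value for which the
answer is $D_n<0$, or zero if there is none. By (\ref{eq:Dn}), on that event the
output is within $2\eps+o(1)$ of $H(\mu_{d_1})$. Its error is always at most $n$.

We have estimated $H(\mu)$ with mean square error at most $4\eps^2+o(1)$ from
$O(Qn\log n)$ draws. If $4\eps_0^2<c_0$, then (E) forces
$\log Q\ge\log M-O(\log n)$. The two values of $M$ in Lemma~\ref{lem:code} give
the two lower bounds.
\end{proof}

\section{Examples}
\label{sec:ex}

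The targets of Section~\ref{sec:opt} are irregular, and one may hope for a
polynomial cost on smooth unimodal ones. The two examples below rule this out.
For $0<\delta\le1/2$, call $\f=e^{-V}$ {\it $\delta$-gaussian} if $V$ is
$C^\infty$ on $\bR^s$, $\nabla V(0)=0$, and $\|\nabla^2V-I\|\le\delta$ everywhere
in operator norm. Such targets are easy to sample: the suitably scaled RWMH has a
spectral gap of order $1/s$ (Andrieu {\it et al.}~\cite{ALPW}).

In this section an evaluation may return $V$ and all its derivatives at a point.
We take $s=2m$ and write $x=(u,v)\in\bR^m\times\bR^m$. In both examples the chain
reads a label $c$ in $u$, writes a word $d(c)$ in $v$, and forgets $c$. Its
divergence then depends on the number of distinct words. This number is hard to
find, by the classical birthday argument.

\begin{lemma}
\label{lem:birth}
Let $d^+$ be a uniform permutation of a finite set. Let $d^-$ be obtained by
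drawing $M'$ distinct elements uniformly, and sending each point independently to
a uniform one among them. For a procedure which reads at most $Q$ values of the
map, the laws of the output under $d^+$ and $d^-$ differ by at most $Q^2/(2M')$
in total variation.
\end{lemma}

\begin{proof}
Under $d^+$, the answers at distinct points are drawn uniformly without
replacement. The same holds under $d^-$ until two of the points read receive the
same index in $\{1,\ldots,M'\}$. This has probability at most $Q^2/(2M')$.
\end{proof}

\begin{lemma}
\label{lem:KL}
Let $p$ be a density with $p\le e^Lf$. For every $L'\ge0$ and every set $A$,
$$
p(A)\log\frac1{f(A)}-\log2\ \le\ \CK(p,f)\ \le\
L'+(1+L)\int(p-e^{L'}f)_+ .
$$
\end{lemma}

\begin{proof}
The lower bound follows from data processing by $\I_A$. For the upper bound,
apply $x\log x\le(x-1)(1+\log x)$ to $x=p/(e^{L'}f)$ where $x\ge1$.
\end{proof}

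\subsection{A Gibbs sampler example}

One iteration of a Gibbs sampler redraws the $s$ coordinates in a fixed order,
each from its full conditional law. These moves depend on $\f$ through more than
an accept/reject decision, and Theorem~\ref{th:upper} has no analogue for them.

\begin{theorem}
\label{th:gibbs}
For every $\delta\in(0,1/2]$ there are $c_1,C>0$ such that the following holds
for all large even $s$. There are a gaussian $p^0$, two scan orders, and a family
of $\delta$-gaussian targets such that, for each target, one of the two Gibbs
samplers has $\CK(p^1,f)\le C/s$ and the other has $\CK(p^1,f)\ge c_1s$. Any
procedure which identifies the better one with probability $2/3$ throughout the
family needs at least $e^{c_1s}$ evaluations. This remains true if a draw from a
scalar full conditional counts as one evaluation.
\end{theorem}

\begin{proof}
Let $g$ be smooth, odd, nonzero and supported in $[-1,1]$, with $|g|\le1$. Let
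$\zeta_0:\bR\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside
$[-2,2]$. Put $\zeta(u)=\prod_i\zeta_0(u_i/m^2)$. For a map $d$ from $\{\pm1\}^m$
to itself, with coordinates $d(c)_i$, and for $0<\kappa\le1/2$, define
$$
\psi_d(u,v)=\zeta(u)\sum_{i=1}^m\log\bigl(1+\kappa\,d({\rm sgn}\,u)_i\,g(v_i)\bigr).
$$
This function is smooth, since $\zeta$ vanishes near the coordinate hyperplanes,
and $|\psi_d|\le m$. We have $|\nabla\zeta|=O(m^{-3/2})$ and
$\|\nabla^2\zeta\|=O(m^{-3})$, so $\|\nabla^2\psi_d\|=O(\kappa+1/m)$. For
$\kappa$ small, the potential
$$
V(u,v)=|x|^2/2-\psi_{d_1}(u,v)-\psi_{d_2}(v,u)
$$
therefore defines a $\delta$-gaussian target. It equals $|x|^2/2$ unless some
coordinate exceeds $m^2$ in absolute value. So for large $m$, $f$ is within
$e^{-m^2}$ of $\CN(0,I)$ in total variation.

Let $p^0=\CN(0,m^{12}I)$. Strategy 1 scans $v$ and then $u$, and strategy 2 does
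the opposite. By symmetry it suffices to study the first. Let $\nu$ be the
standard normal density on $\bR$.

With probability $1-O(m^{-3})$, all the initial $|u_i|$ exceed $2m^2$. Then
$\zeta(u)=1$ and $\psi_{d_2}(\cdot,u)=0$. With $c={\rm sgn}\,u$, the new $v_i$
are independent with densities $\nu\,(1+\kappa d_1(c)_ig)$. Except with
probability $O(m^{-3})$ we have $|v_1|\le m^2$, and then $\psi_{d_2}(v,\cdot)=0$.
The conditional law of $u_1$ is then within $e^{-m^2}$ of $\nu$. Once
$|u_1|\le m^2$, the other $u_i$ are drawn exactly from $\nu$. Thus $p_1^1$ is
within $O(m^{-3})$ in total variation of
\begin{equation}
\label{eq:gibbs}
\prod_i\nu(u_i)\cdot2^{-m}\sum_{c}\prod_i\nu(v_i)
\bigl(1+\kappa\,d_1(c)_i\,g(v_i)\bigr).
\end{equation}
Every full conditional density is at most $e^{4m}\nu$, so $p_1^1\le e^Lf$ with
$L=O(m^2)$.

If $d_1$ is a permutation, (\ref{eq:gibbs}) is exactly $\CN(0,I)$.
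Lemma~\ref{lem:KL} with $L'=0$ gives $\CK(p_1^1,f)=O(1/m)$.

Now let $\beta=\kappa\int g^2\nu$, and suppose that $d_1$ takes at most
$M'=\lfloor e^{\beta^2m/16}\rfloor$ values. Let $A$ be the set where
$\sum_iy_ig(v_i)\ge\beta m/2$ for some value $y$ of $d_1$. Chebyshev's inequality
gives $p_1^1(A)\to1$, and Hoeffding's inequality gives
$f(A)\le M'e^{-\beta^2m/8}+e^{-m^2}$. By Lemma~\ref{lem:KL},
$\CK(p_1^1,f)\ge\beta^2m/20$ for large $m$.

The family consists of the pairs $(d_1,d_2)$ with one map of each kind. The
restriction of $V$ to a neighborhood of a point, or to a coordinate line,
involves at most two values of each map. A successful procedure distinguishes the
independent pair $(d^+,d^-)$ from $(d^-,d^+)$ with advantage $1/3$. Two
applications of Lemma~\ref{lem:birth} give $(2Q)^2/M'\ge1/3$.
\end{proof}

\subsection{A random walk example}

We now compare a gaussian RWMH, with the usual variance of order $1/s$, and a
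gaussian IS.

\begin{theorem}
\label{th:rw}
For every $\delta\in(0,1/2]$ and $\ell>0$ there are $t_*,C>0$ such that the
following holds for all large $s=2m$, with $n=\lfloor t_*m\rfloor$. Let strategy
1 be the RWMH with proposal $\CN(x,\ell^2I/m)$. There are a gaussian mixture
$p^0$, a gaussian IS (strategy 2), and a family of $\delta$-gaussian targets, for
each of which
$$
p^0\le e^{Cs}f\qquad\mbox{and}\qquad|D_n|\ge s/200 .
$$
Any procedure which finds the sign of $D_n$ with probability $2/3$ throughout the
family needs at least $e^{s/100}$ evaluations.
\end{theorem}

By invariance of $f$ we also have $p_i^n\le e^{Cs}f$. So the two divergences are
$O(s)$ and differ by a constant factor, and the variances in (\ref{eq:class}) are
$O(n^2)$. In view of Theorem~\ref{th:upper}, the cost in this example is
$e^{\Theta(n)}$.

We first describe the targets. Let $\lambda=1+\delta/2$ and
$V_0=\lambda|u|^2/2+|v|^2/2$. The larger curvature in $u$ makes the chain forget
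$u$ before $v$. Fix a smooth $\chi:\bR\to[0,1]$, equal to $1$ on $(-\infty,1/64]$
and to $0$ on $[1/16,\infty)$. For unit vectors $c,y\in\bR^m$ and a large
constant $R$, put $x_c=R\sqrt m\,(c,0)$ and
$$
\psi_{c,y}(x)=\kappa R\sqrt m\,\langle v,y\rangle\,
\chi\Bigl(\frac{|x-x_c|^2}{R^2m}\Bigr).
$$
This function is supported in the ball of center $x_c$ and radius $R\sqrt m/4$.
By scaling, its Hessian is $O(\kappa)$ uniformly in $R$ and $m$. We fix $\kappa$
so that $\|\nabla^2\psi_{c,y}\|\le\delta/2$ and $\kappa\|\chi'\|_\infty\le1/2$.
Define $\xi_{c,y}(x)=(a,w,b_1,b_2)$ by
$$
a=\frac{\langle u,c\rangle}{\sqrt m},\quad w=\frac{\langle v,y\rangle}{\sqrt m},
\quad b_1=\frac{|u|^2}m-a^2,\quad b_2=\frac{|v|^2}m-w^2 .
$$
Let $\widetilde X$ be the RWMH for the potential $V_0-\psi_{c,y}$, started from
$\CN(x_c,I/2)$. By orthogonal invariance, the law of the process
$\xi_{c,y}(\widetilde X)$ does not depend on $(c,y)$. The following lemma is
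proved in the Appendix.

\begin{lemma}
\label{lem:fluid}
There is $r_0=r_0(\delta,\ell)$ such that, for every large enough $R$, there are
$t_*>0$ and $\xi^*=(a^*,w^*,b_1^*,b_2^*)$ with
$$
|\xi^*|\le r_0,\qquad b_1^*,b_2^*\ge1/3,\qquad(a^*)^2\le b_1^*/100,\qquad
w^*\ge3\sqrt{b_2^*},
$$
for which the following hold as $m\to\infty$, with $n=\lfloor t_*m\rfloor$.
\begin{enumerate}
\item[(i)] $\xi_{c,y}(\widetilde X_n)\to\xi^*$ in probability.
\item[(ii)] With probability tending to one, all states and proposals up to time
$n$ satisfy $|a|/2+\sqrt{b_1}<3R/4$.
\item[(iii)] Let $h^*=\log(2\pi e\sqrt{b_1^*b_2^*})$. If $\eta_m\to0$, the
density of $\widetilde X_n$ is at most $e^{-mh^*+o(m)}$ on
$\{|\xi_{c,y}-\xi^*|\le\eta_m\}$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof of Theorem~\ref{th:rw}.}
A uniform unit vector $c'$ satisfies $|\langle c,c'\rangle|>1/2$ with probability
at most $2e^{-m/8}$. A greedy choice thus gives a set $\mathcal S$ of
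$M=\lfloor e^{m/10}\rfloor$ unit vectors with pairwise inner products in
$[-1/2,1/2]$. For $d:\mathcal S\to\mathcal S$, set
$$
V=V_0-\sum_{c\in\mathcal S}\psi_{c,d(c)},\qquad
p^0=\frac1M\sum_{c\in\mathcal S}\CN(x_c,I/2).
$$
The supports of the perturbations are disjoint. So the target is
$\delta$-gaussian, and an evaluation involves at most one value of $d$. From
$|x|^2/4\le V\le3|x|^2/4$ we get $p^0\le e^{Cs}f$.

On the ball $\{|x|\le3R\sqrt m/4\}$ we have $V=V_0$. Integration by parts gives
$\bE_f|x|^2\le2\bE_f\langle x,\nabla V\rangle=4m$, and the same holds for the
gaussian density with potential $V_0$. For $R\ge4$ both laws give mass at least
$1/2$ to the ball. Hence $Z$ is within a factor $2$ of
$\int e^{-V_0}=(2\pi/\sqrt\lambda)^m$. All the estimates below are uniform
in~$d$.

{\it The random walk.} Let $c$ be the component of $p^0$ from which the chain
starts. A point in the support of another perturbation has
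$\langle u,c'\rangle\ge3R\sqrt m/4$ for some $c'\ne c$, whereas
$\langle u,c'\rangle\le\sqrt m(|a|/2+\sqrt{b_1})$. By Lemma~\ref{lem:fluid}(ii),
the chain coincides up to time $n$ with $\widetilde X$, taken with $y=d(c)$, with
probability tending to one.

Let $A_c=\{|\xi_{c,d(c)}-\xi^*|\le\eta_m\}$, where $\eta_m\to0$ so slowly that
$\widetilde X_n\in A_c$ with probability tending to one. Let $p'\le p_1^n$ be the
density of $X_n$ restricted to the intersection of these two events. Its mass is
$1-o(1)$. For $R$ large compared with $r_0$, we have $V=V_0$ on $A_c$, and
$V_0/m$ is a continuous function of $\xi_{c,d(c)}$. Therefore
$$
f=e^{-m(k^*+h^*)+o(m)}\quad\mbox{on every }A_c,
$$
for a constant $k^*$ which is bounded above in terms of $r_0$ only.

Suppose that $d$ is a permutation. On $A_c$ we have
$|v/\sqrt m-w^*d(c)|\le\sqrt{b_2^*}+o(1)<w^*/2$, and distinct points of
$\mathcal S$ are at distance at least one. So the sets $A_c$ are disjoint. By
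Lemma~\ref{lem:fluid}(iii), $p'\le M^{-1}e^{mk^*+o(m)}f$. Integrating shows that
$k^*\ge0.1$, and Lemma~\ref{lem:KL} gives
\begin{equation}
\label{eq:perm}
\CK(p_1^n,f)\le m(k^*-0.1)+o(m).
\end{equation}

Suppose instead that $d$ takes at most $M'=\lfloor e^{m/20}\rfloor$ values. Then
$A=\bigcup_cA_c$ is covered by $M'$ products of balls of the form
$$
\{|u|^2\le m(1.01\,b_1^*+o(1))\}\times\{|v-\sqrt m\,w^*y|^2\le m(b_2^*+o(1))\}.
$$
Each has volume at most $1.01^{m/2}e^{mh^*+o(m)}$. Hence
$f(A)\le e^{-m(k^*-0.055)+o(m)}$, and Lemma~\ref{lem:KL} gives
\begin{equation}
\label{eq:small}
\CK(p_1^n,f)\ge m(k^*-0.055)-o(m).
\end{equation}

{\it The Independence Sampler.} Take $q_2\propto e^{-V_0/\omega}$, where
$\omega>1$ solves $\omega-1-\log\omega=k^*-0.08$. Since $\omega$ is bounded in
terms of $r_0$, we may assume $R^2>4\omega$. Under $q_2$, $V_0/\omega$ has the
Gamma law with shape $m$. So with probability tending to one, all $n$ proposals
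lie in $A'=\{|V_0-m\omega|\le m^{2/3}\}$. On $A'$ we have $V=V_0$ and
$$
q_2/f=e^{m(\omega-1-\log\omega)+o(m)} .
$$
At the starting point, $V/m$ and $V_0/m$ converge in probability to the same
limit, which is at least $R^2/2>\omega$. The first proposal is therefore accepted
with probability tending to one. Up to a mass $o(1)$, the density $p_2^n$ is thus
carried by $A'$ and bounded by $nq_2$. The two bounds of Lemma~\ref{lem:KL} give
$$
\CK(p_2^n,f)=m(k^*-0.08)+o(m).
$$

By (\ref{eq:perm}) and (\ref{eq:small}), for large $m$ we have $D_n\le-m/100$ for
a permutation and $D_n\ge m/100$ for a map with at most $M'$ values. The family
consists of the maps of these two kinds. Lemma~\ref{lem:birth} gives
$Q^2\ge2M'/3$, and so $Q\ge e^{s/100}$ for large $s$.
\hfill$\square$

\section{Conclusion}

The entropy criterion of~\cite{CV06} can be estimated at the parametric rate for
every MH algorithm, adaptive or not, without smoothness and in any dimension. Its
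cost is polynomial in $n$ for independence samplers. In general it grows with the
exact exponent $1/e$, or $\log2$ under adaptation. Thus the restriction to short
preliminary runs, adopted in~\cite{CV06} for practical reasons, cannot be lifted
by any procedure with a general guarantee. Smoothness and strong log-concavity do
not make the cost polynomial, and for Gibbs samplers one iteration is already too
many in high dimension.

These are worst-case statements, and they count evaluations of the target. For a
general proposal, the bridges of the free walk may themselves be expensive to
simulate. Proposals which use the gradient of $\f$ are not covered by
Theorem~\ref{th:upper}. For gaussian increments we have shown that the exponent
is positive and at most $1/e$, but we do not know its value. Finally, the initial
mixture in Theorem~\ref{th:rw} has exponentially many components, and we do not
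know whether a single gaussian would suffice, as it does in
Theorem~\ref{th:gibbs}.

\section{Appendix}

We prove Lemma~\ref{lem:fluid}. The method is that of the transient scaling
limits of Christensen {\it et al.}~\cite{CRR} and Jourdain
{\it et al.}~\cite{JLM}. Our potential is not of product form, so we give the
computation. Write $\xi=\xi_{c,y}$, $V=V_0-\psi_{c,y}$ and $\sigma=\ell/\sqrt m$.

\subsection{The limiting differential equation}

We have $V=mU(\xi)$, where
$$
U=\frac\lambda2(a^2+b_1)+\frac12(w^2+b_2)-\kappa Rw\,\chi(z),\qquad
z=\frac{(a-R)^2+w^2+b_1+b_2}{R^2}.
$$
Put $\rho=2\kappa w\chi'(z)/R$, so that $|\rho|\le1/4$. The partial derivatives
of $U$ are
$$
U_a=\lambda a-\rho(a-R),\quad U_w=(1-\rho)w-\kappa R\chi(z),\quad
U_{b_1}=\frac{\lambda-\rho}2,\quad U_{b_2}=\frac{1-\rho}2 .
$$
Let $\xi(x)$ range over a compact subset of $\{b_1,b_2>0\}$. Then
$\sigma^2\Delta V/2=\mu+O(1/m)$ and $\sigma^2|\nabla V|^2=\beta^2$, with
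$$
\mu=\ell^2(U_{b_1}+U_{b_2}),\qquad
\beta^2=\ell^2(U_a^2+U_w^2+4b_1U_{b_1}^2+4b_2U_{b_2}^2)>0 .
$$
The second and third derivatives of $V$ have operator norms $O(1)$ and
$O(m^{-1/2})$. Let $\zeta\sim\CN(0,I)$ and let $F$ be one of the four coordinates
of $\xi$. Taylor's formula gives, with errors $O(m^{-1/2})$ in $L^2$,
\begin{align*}
V(x+\sigma\zeta)-V(x)&\simeq N:=\sigma\langle\nabla V,\zeta\rangle+\mu,\\
m\bigl(F(x+\sigma\zeta)-F(x)\bigr)&\simeq
m\sigma\langle\nabla F,\zeta\rangle+\ell^2\Delta F/2 .
\end{align*}
The last expression is bounded in $L^2$, and $N\sim\CN(\mu,\beta^2)$. Put
$$
\Gamma=\bE[1\wedge e^{-N}],\qquad G=\bE[e^{-N}\I_{\{N>0\}}],\qquad
\Theta=\Gamma/G .
$$
These are smooth positive functions of $\xi$. The map $t\mapsto1\wedge e^{-t}$ is
Lipschitz, so gaussian integration by parts yields
$$
m\,\bE[F(\widetilde X_{j+1})-F(\widetilde X_j)\mid\widetilde X_j=x]
=\ell^2\bigl(\Gamma\Delta F/2-G\langle\nabla F,\nabla V\rangle\bigr)+O(m^{-1/2}).
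$$
The conditional second moment of the increment of $F$ is $O(m^{-2})$. Let
$t=j/m$, and change time by $d\tau=\ell^2G\,dt$. The differential equation with
this drift is
\begin{equation}
\label{eq:ode}
a'=-U_a,\qquad w'=-U_w,\qquad b_i'=\Theta-4b_iU_{b_i}\quad(i=1,2),
\end{equation}
started at $(R,0,1/2,1/2)$, the limit of $\xi(\widetilde X_0)$.

We show below that its solution stays in a compact subset of $\{b_1,b_2>0\}$.
Stop the chain when $\xi$ leaves a compact neighborhood of that set. By Doob's
inequality, the martingale part of $\xi(\widetilde X_j)$ is $O(m^{-1/2})$ in
probability, uniformly over $O(m)$ steps. Gronwall's lemma then shows that
$\xi(\widetilde X_{\lfloor tm\rfloor})$ converges in probability to the solution,
uniformly on bounded intervals of $t$.

\subsection{Estimates on the solution}

Here $C$ denotes constants which depend on $\delta$ and $\ell$ but not on $R$. We
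have $3/2\le4U_{b_i}\le3$ and $\Theta\ge1$, so $b_i\ge1/3$ at all times. Let
$r^2=a^2+w^2+b_1+b_2=|x|^2/m$. Since $0<\mu\le C$ and $\beta\le Cr$,
$$
G\ge e^{-\mu-1}\,\bP(\mu\le N\le\mu+1)\ge\frac1{Cr},\qquad\mbox{and so}\quad
\Theta\le Cr .
$$
From (\ref{eq:ode}), $rr'=\Theta-\langle x,\nabla V\rangle/m$. Therefore
$r'\le C-r/2$ always, and $r'\le C-r$ when $r<3R/4$, where $V=V_0$. For $R$
large, the first inequality gives $r\le R+C$ at all times and $r<3R/4$ for
$\tau\ge1$. In particular $\rho=\chi(z)=0$ for $\tau\ge1$. Using the second
inequality, and $b_i'\le Cr-3b_i/2$, we obtain
\begin{equation}
\label{eq:up}
r\le C(1+Re^{-\tau}),\qquad b_i\le C(1+Re^{-\tau}),\qquad
|a|\le CRe^{-\lambda\tau}.
\end{equation}

Next, $|a'|+|w'|\le CR$, so $z\le C\tau^2+C/R$. For $R$ large we thus have
$\chi(z)=1$ on an interval $[0,\tau_0]$, where $\tau_0\in(0,1)$ does not depend
on $R$. The equation $w'=-(1-\rho)w+\kappa R\chi(z)$ then gives
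$w(1)\ge\kappa R\tau_0e^{-5/4}$. Hence
\begin{equation}
\label{eq:low}
w\ge Re^{-\tau}/C\qquad\mbox{for }\tau\ge1 .
\end{equation}

Let $\xi^*$ be the solution at $\tau_*=\log(R/\Lambda)$, and let $t_*$ be the
corresponding value of $t$. By (\ref{eq:up}) and (\ref{eq:low}), for
$R\ge e\Lambda$,
$$
w^*\ge\Lambda/C,\qquad|\xi^*|\le C(1+\Lambda),\qquad
|a^*|\le C\Lambda^\lambda R^{1-\lambda}.
$$
Choose first $\Lambda$ so large that $w^*\ge3\sqrt{b_2^*}$, which fixes $r_0$.
Since $\lambda>1$, we then have $(a^*)^2\le b_1^*/100$ for all large $R$. This
proves the bounds on $\xi^*$ and assertion (i).

Along the solution, $|a|/2+\sqrt{b_1}\le R/2+C\sqrt R\le0.7R$ for $R$ large. With
probability tending to one, all $n$ proposed increments have norm at most $2\ell$,
and so change $\xi$ by $O(m^{-1/2})$. This proves (ii).

\subsection{The density bound}

The state $\widetilde X_n$ is either $\widetilde X_0$ or one of the $n$
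proposals. Its density is thus at most the sum of the densities of these $n+1$
variables. For large $m$, each of them has the form $X'+\sigma\zeta$ with $X'$
independent of $\zeta$. Its law is invariant under the orthogonal maps of $u$
fixing $c$ and of $v$ fixing $y$. Its density is therefore that of
$(\sqrt m\,a,\sqrt m\,w,\sqrt{mb_1},\sqrt{mb_2})$, divided by the areas of the
spheres of radii $\sqrt{mb_1}$ and $\sqrt{mb_2}$ in $\bR^{m-1}$. By Stirling's
formula, the product of these areas is $e^{mh^*+o(m)}$ when
$|\xi-\xi^*|\le\eta_m$.

Given $X'$, the four variables are independent, and the first two have densities
at most $1/\sigma$. Let $g$ be a gaussian density on $\bR^{m-1}$ with covariance
$\sigma^2I$ and any mean. By the divergence theorem, the density of the norm at
$\varrho$ is
$$
\int_{|x|=\varrho}g\,dS=\int_{|x|<\varrho}{\rm div}\bigl(g(x)\,x/\varrho\bigr)dx
\le\frac m\varrho+\int|\nabla g|\le\frac m\varrho+\frac{\sqrt m}\sigma .
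$$
The joint density of the four variables is thus bounded by a power of $m$ on the
set considered, which proves (iii).
\hfill$\square$

\end{document}
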